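# Sharp Limits of Privacy Amplification by Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private gradient descent (DP-GD) usually starts from a random point that need not be released. Wang, Su, Ye, Shokri, and Su showed that this randomness can improve the privacy of one iteration. This paper determines how far the improvement can go in the worst case, for any number of iterations and any initial distribution.

Consider a run in dimension $d$ that is $\mu$-GDP by composition. If $1\ll\log(1/\delta)\ll d$, we show that no initialization improves even the leading constant of the bound $\epsilon\approx\mu\sqrt{2\log(1/\delta)}$. The example is a single record whose loss has arbitrarily small curvature. For a Gaussian initialization of fixed variance, the loss can be convex.

We also prove a matching upper bound. For weakly curved losses, the best achievable $\epsilon$ is asymptotically $\mu\sqrt{d(1-\delta^{2/d})}$ after one iteration, and it has an explicit expression after any number of iterations. In particular, a hidden initialization can make DP-GD with Gaussian noise purely private, with $\epsilon\le(2+o(1))\mu\sqrt d$.

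## 1 Introduction

Differential privacy (DP, [12]) limits what the output of an algorithm reveals about any one record. In machine learning, it is commonly enforced by clipping gradients at norm $C$ and adding Gaussian noise of scale $\sigma$ [1]. By composition, $T$ full-batch iterations satisfy $\mu$-Gaussian differential privacy ($\mu$-GDP, [11]) with $\mu=\sqrt T\,C/\sigma$. This analysis treats the initial point as public. When that point is random and hidden, the final model follows a mixture distribution and may be more private.

There is evidence for such an effect. Jagielski, Ullman, and Oprea [15] observed that their attacks weaken as the initial variance grows, and asked whether a privacy analysis can use this randomness. Ye et al. [24] related the Kullback–Leibler privacy of wide networks to the gradient norm at initialization. Wang et al. [23, Theorem 5.1] gave an $f$-DP bound for one iteration with a scalar parameter and a Gaussian initialization, and left multiple iterations to future work. The worst-case value of the initialization remains undetermined from both sides.

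- **Upper bounds.** The bound in [23] uses the joint concavity of trade-off functions, which amounts to revealing the initial point. Its gain comes from initial points where the gradient is below the clipping threshold. If the gradient has norm $C$ everywhere, it returns $\mu$-GDP. The hidden-state analyses in [13, 9, 2] obtain their gains from convexity.

- **Lower bounds.** A linear loss shows that $\mu$ is tight for a fixed initial point [22]. If the initial variance is $\tau^2$ times that of the total added noise, the same loss gives only $\mu/\sqrt{1+\tau^2}$, which vanishes as $\tau$ grows. The lower bound in [14] for zeroth-order methods also uses linear losses and decays with the initial variance. The construction in [4] defeats hidden-state amplification, but uses a known initial point, discontinuous gradients, and a very large dataset.

**Our contributions.** First, we prove a non-asymptotic lower bound that holds for every initial distribution (Theorem 3.1). It implies that no initialization lowers the worst-case GDP parameter by more than $O(d^{-1/3})$. Thus revealing the initial point, as in [23], asymptotically loses nothing in this parameter. For Gaussian initializations, we obtain the same leading-order lower bound on $\epsilon$ in high dimension with a smooth convex Lipschitz loss (Theorem 4.1).

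Second, we prove an amplification theorem for any number of iterations, without convexity or a bounded domain (Theorem 5.1). Together, the bounds show that the best achievable $\epsilon$ has order
$$\mu\sqrt{\min\{d,\log(1/\delta)\}}.$$
For weakly curved losses they also agree in the leading constant, for every ratio of $\log(1/\delta)$ to $d$, including $\delta=0$ (Corollary 5.2).

## 2 Preliminaries on differential privacy and DP-GD

A pair of output distributions $(P_0,P_1)$ satisfies $(\epsilon,\delta)$-DP if $P_i(A)\le e^\epsilon P_{1-i}(A)+\delta$ for all events $A$ and $i\in\{0,1\}$. It satisfies $\mu$-GDP if testing $P_0$ against $P_1$ is at least as hard, at every type I error, as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. The family of all $(\epsilon,\delta)$ guarantees is equivalent to a symmetric trade-off function [11], so our results can also be read as $f$-DP bounds at small type I errors.

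For $\delta\in[0,1)$, write
$$z_\delta=\sqrt{2\log(1/\delta)}\in(0,\infty].$$
By [11] and [6, Proposition 1.3], $\mu$-GDP implies $(\mu z_\delta+\mu^2/2,\delta)$-DP.

DP-GD draws $\theta_0\in\mathbb R^d$ independently of the dataset $\mathcal D$, iterates
$$\theta_t=\theta_{t-1}-\eta\,G(\theta_{t-1},\mathcal D)+\eta\sigma\xi_t,\qquad \xi_t\overset{\text{iid}}\sim\mathcal N(0,I_d),$$
and releases only $\theta_T$. Here $G$ is the sum of the clipped gradients. Adding or removing a record changes $G$ by at most $C$, and we assume that $G$ is $\beta$-Lipschitz in $\theta$.

We measure lengths in units of the total noise. With $X_t=\theta_t/(\eta\sigma\sqrt T)$ and $g(x)=(\sqrt T/\sigma)\,G(\eta\sigma\sqrt T x,\mathcal D)$, the iteration becomes
$$X_t=X_{t-1}-\frac{g(X_{t-1})}{T}+\frac{\xi_t}{\sqrt T},\qquad X_0\sim\pi. \tag{1}$$
Set $\mu=\sqrt T\,C/\sigma$ and $\gamma=\eta\beta T$. The parameter $\gamma>0$ bounds how much the whole run can distort the initial distribution.

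Call $(g_0,g_1)$ *admissible* if both maps are $\gamma$-Lipschitz and $\sup_x|g_1(x)-g_0(x)|\le\mu$. Let $P_i$ be the law of $X_T$ when $g=g_i$. Define
$$\epsilon_\pi(\delta)=\inf\{\epsilon\ge0:(P_0,P_1)\text{ is }(\epsilon,\delta)\text{-DP for all admissible pairs}\},\qquad \epsilon_*(\delta)=\inf_\pi\epsilon_\pi(\delta).$$
Composition gives, for every $\pi$,
$$\epsilon_\pi(\delta)\le\mu z_\delta+\mu^2/2. \tag{2}$$

Our lower bounds use only pairs $(0,\nabla\ell)$, where $\ell$ is $\mu$-Lipschitz and $\gamma$-smooth, meaning that $\nabla\ell$ is $\gamma$-Lipschitz. Such a pair arises when one record with loss $\ell$ is added to any number of records with zero loss. Clipping then has no effect.

All our bounds involve the function
$$\mathcal E(z)=\frac{\sqrt d}{T}\sum_{k=1}^T\Big(r(z)+\frac kT\Big)^{-1/2},\qquad r(z)=\frac1{e^{z^2/d}-1}, \tag{3}$$
with $\mathcal E(0)=0$ and $r(\infty)=0$. Two special cases are
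$$\mathcal E(z_\delta)=\sqrt{d\,(1-\delta^{2/d})}\quad(T=1),\qquad \mathcal E(z_\delta)\to2\sqrt{d\,\frac{1-\delta^{1/d}}{1+\delta^{1/d}}}\quad(T\to\infty). \tag{4}$$

**Lemma 2.1.** *The function $\mathcal E$ is increasing and $1$-Lipschitz, and*
$$\frac{\min\{z,\sqrt d\}}{\sqrt2}\le\Big(\frac1{z^2}+\frac1d\Big)^{-1/2}\le\mathcal E(z)\le\min\{z,2\sqrt d\}.$$

## 3 Privacy lower bounds for arbitrary initializations

The following bound does not depend on the shape or the scale of $\pi$.

**Theorem 3.1.** *For all $d,T\ge1$, $\mu,\gamma>0$, $\delta\in[0,1)$, and every distribution $\pi$ on $\mathbb R^d$,*
$$\epsilon_\pi(\delta)\ \ge\ \mu\,\mathcal E(z_\delta)-\mu\Big(17+2\mu+\frac{8\mu}\gamma\Big)\log(eT)-3.$$
*The bound already holds for the admissible pairs of the form $(0,\nabla\ell)$.*

The idea is to scatter centers according to a Poisson process and let the loss pull the iterate toward the nearest center. The adversary checks whether the output lies within distance $R$ of a center. By stationarity, the initial point seen from a center is distributed according to Lebesgue measure, whatever $\pi$ is.

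A trajectory that ends at distance $R$ was typically at distance $R_k=\sqrt{R^2+kd/T}$ when $k$ steps remained. At that distance, a pull of length $\mu/T$ compresses volume by about $\exp(\mu d/(TR_k))$. The centers can be made denser until the balls of radius $R_T$ begin to fill the space. The type I error is then about $(R/R_T)^d$. Setting it equal to $\delta$ gives $R^2=d\,r(z_\delta)$, and the total compression becomes $\exp(\mu\mathcal E(z_\delta))$.

Appendix B gives the proof. The geometry is borrowed from random coding for the Gaussian channel without a power constraint [21, 3].

**Corollary 3.2.** *Fix $\mu,\gamma>0$ and $T\ge1$. The following statements hold uniformly in $\pi$.*

*(a) If $\delta\to0$ and $\log(1/\delta)=o(d)$, then $\epsilon_\pi(\delta)=(1+o(1))\,\mu\sqrt{2\log(1/\delta)}$.*

*(b) If $(P_0,P_1)$ is $\mu'$-GDP for all admissible pairs, then $\mu'\ge\mu-O(d^{-1/3})$.*

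**Remark.** A strongly contracting loss can simply erase the initialization. Here $\gamma$ may be arbitrarily small. For each realization of the noise, the map $X_0\mapsto X_T$ then preserves all distances up to a factor $1\pm O(\gamma)$. The initial randomness therefore survives training, and it still gives no leading-order protection.

## 4 Privacy lower bounds for convex losses

The loss in Theorem 3.1 is not convex. For the Gaussian initialization studied in [23], assuming convexity does not help.

**Theorem 4.1.** *Fix $\mu,\gamma,\tau>0$ and $T\ge1$, and let $\pi=\mathcal N(0,\tau^2I_d)$. Define $\epsilon^{\mathrm{cvx}}_\pi$ in the same way as $\epsilon_\pi$, using only admissible pairs $(0,\nabla\ell)$ with $\ell$ convex. If $\delta\to0$ and $\log(1/\delta)=o(d)$, then*
$$\epsilon_\pi^{\mathrm{cvx}}(\delta)=(1+o(1))\,\mu\sqrt{2\log(1/\delta)}.$$

The loss is a smoothed maximum of many nearly orthogonal linear functions, in the spirit of Nazarov's random polytope [20]. If one of these functions is unusually large at the output, it has very likely been the largest throughout the run. The record has then spent its entire gradient on that direction. The proof is in Appendix C.

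**Remark.** Theorem 4.1 improves the lower bound from linear losses by the factor $\sqrt{1+\tau^2}$. Linear losses are the worst case for a public initial point, but are far from the worst convex losses for a hidden one.

## 5 Optimality of the lower bound

### 5.1 A matching privacy guarantee

We consider two initializations of scale $\tau$. Each has an error parameter $h$ that vanishes as $\tau\to\infty$:
$$
\begin{aligned}
&\text{Laplace:}&&\pi(x)\propto e^{-\sqrt d\,|x|/\tau},&&h=4^\gamma/\tau;\\
&\text{Gaussian }(\delta>0):&&\pi=\mathcal N(0,\tau^2I_d),&&h=\frac{4^\gamma}{\tau}\Big(1+\frac{z_\delta+\mu}{\sqrt d}\Big).
\end{aligned}
$$

**Theorem 5.1.** *Suppose that $\gamma\le T/2$, that is, $\eta\beta\le1/2$. For either initialization, if $h\le1/10$, then*
$$\epsilon_\pi(\delta)\le\Lambda\,\mu\,\mathcal E(z_\delta+\mu),\qquad \Lambda=\big(1+\sqrt{5\gamma+7h}\big)\cdot\begin{cases}(1-\gamma)^{-1},&\gamma\le1/2,\\ 12\sqrt\gamma\,e^\gamma,&\gamma>1/2.\end{cases}$$

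The proof interpolates between the two datasets and conditions the run on an output event. The logarithmic derivative of the event's probability is bounded by the conditional means of the noise vectors. These means form a discrete Föllmer drift [18].

A wide initialization makes the output a poor predictor of the noise, so conditioning barely increases the second moments of the noise. A large conditional mean must then come with a small conditional variance, which costs entropy.

The entropy step is the dimensional reverse log-Sobolev inequality [7, 5], and our recursion over iterations is modeled on Costa's concavity of entropy power [10]. Appendix D proves the versions needed in the presence of a nonlinear drift.

**Corollary 5.2.** *Fix $\mu>0$ and let $M=\min\{d,\log(1/\delta)\}\to\infty$, where $\delta=0$ is allowed.*

*(a) For fixed $T$ and fixed $\gamma\le T/2$, we have $\epsilon_*(\delta)=\Theta(\mu\sqrt M)$.*

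*(b) If $\gamma\to0$ and $\log(eT)=o(\gamma\sqrt M)$, then*
$$\epsilon_*(\delta)=(1+o(1))\,\mu\,\mathcal E(z_\delta).$$

**Remark.** Some lower bound on $\gamma$ is necessary. If $\gamma=0$, the two outputs are translates of each other, and a wide Laplace initialization makes $\epsilon$ arbitrarily small.

### 5.2 Numerical values and comparisons

Table 1 evaluates (4). The ratio $\mathcal E(z_\delta)/z_\delta$ is the fraction of the composition bound that remains under the best initialization, in the regime of Corollary 5.2(b).

**Table 1: The ratio $\mathcal E(z_\delta)/z_\delta$.**

| $\log(1/\delta)/d$ | 0.01 | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| $T=1$ | 0.995 | 0.952 | 0.658 | 0.224 | 0.071 |
| $T\to\infty$ | 1.000 | 1.000 | 0.961 | 0.447 | 0.141 |

At $\delta=0$, Theorem 5.1 with the Laplace initialization gives pure DP with
$$\epsilon\le\Lambda\,\frac{C\sqrt d}{\sigma}\sum_{k=1}^T\frac1{\sqrt k}\le2\Lambda\,\frac{C}{\sigma}\sqrt{dT}.$$
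Any analysis that reveals the initial point gives $\epsilon=\infty$ here, because a Gaussian shift is not purely private. Comparing Jacobian determinants directly, as in objective perturbation [8], costs a term of order $\gamma d$. Purification [19] obtains pure DP by adding further randomness after training.

## 6 Discussion

In the worst case over smooth losses, the value of a hidden initialization is governed by the ratio $\log(1/\delta)/d$. When the ratio is small, composition is tight to leading order. When it is large and $\gamma$ is bounded, a wide initialization caps $\epsilon$ at order $\mu\sqrt d$. These conclusions are compatible with the gains in [23, 15], which concern particular losses and attacks.

The results have limitations. The additive term in Theorem 3.1 is not optimized and is too large to give a useful number at $\delta=10^{-5}$. The leading constant is not determined when $\gamma$ is fixed and $\log(1/\delta)$ is of order $d$ or larger. We have also not studied the utility cost of a wide initialization. Natural next questions are subsampling and the convex case when $\tau$ grows with $d$.

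## A Essential tools

We use two standard facts.

- **Smoothness criterion [16].** If $F+|x|^2/(2w)$ is convex and $F-|x|^2/(2w)$ is concave, then $F$ is $(1/w)$-smooth.
- **Mecke equation [17, Chapter 4].** If $\Pi$ is a Poisson process on $\mathbb R^d$ with intensity $\lambda$ and $F\ge0$ is measurable, then
$$\mathbb E\sum_{a\in\Pi}F(a,\Pi\setminus\{a\})=\lambda\int\mathbb E F(a,\Pi)\,da.$$

For a random vector $Y$, write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. The next lemma is a conditional form of the inequality discussed in [7].

**Lemma A.1.** *Let $Y\in\mathbb R^d$ be square integrable, let $\mathcal F$ be a $\sigma$-field, and suppose that $H=\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y\mid\mathcal F)\,\|\,\mathcal N(0,I_d))$ is finite. Then*
$$\|Y\|\le\sqrt d+\sqrt{2H},\qquad \|\mathbb E[Y\mid\mathcal F]\|^2\le\min\big\{2H,\ \|Y\|^2(1-e^{-2H/d})\big\}.$$

*Proof.* Put $v=\|Y\|^2/d$ and $a=\|\mathbb E[Y\mid\mathcal F]\|^2/d$. Gaussians maximize entropy at a given second moment, so the conditional differential entropy of $Y$ is at most $\frac d2\log(2\pi e(v-a))$. Hence
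$$2H/d\ge v-1-\log(v-a).$$
By $\log y\le y-1$, the right-hand side is at least each of $(\sqrt v-1)^2$, $a$, and $\log\frac v{v-a}$. These give the three claims. ∎

*Proof of Lemma 2.1.* Monotonicity is clear. Put $x=z^2/d=\log(1+1/r)$. An integral comparison and Cauchy–Schwarz give
$$\Big|\frac{d\mathcal E}{dr}\Big|\le\frac{\sqrt d}2\int_0^1\frac{ds}{(r+s)^{3/2}}\le\frac{\sqrt d}2\sqrt{\frac{x}{r(r+1)}}.$$
Since $|dz/dr|=d/(2z\,r(r+1))$, we obtain
$$\mathcal E'(z)\le x\sqrt{r(r+1)}=\frac{x}{2\sinh(x/2)}\le1.$$
This also gives $\mathcal E(z)\le z$. Setting $r=0$ gives $\mathcal E\le2\sqrt d$. Finally, $k/T\le1$ gives $\mathcal E^2\ge d(1-e^{-x})\ge d\,x/(1+x)$, which yields the lower bounds. ∎

## B Technical details of Section 3

### B.1 Construction of the loss

Put $w=\mu/\gamma$. Let $\psi(x)=|x|$ for $|x|\ge2w$, and $\psi(x)=w+|x|^2/(4w)$ otherwise. Then $\psi(x)\ge|x|$, and $\psi$ is $1$-Lipschitz and $1/(2w)$-smooth. For a nonempty locally finite set $\Pi\subset\mathbb R^d$, define
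$$\varphi(y)=\min_{a\in\Pi}\psi(y-a),\qquad \ell_\Pi(x)=\mu\sup_y\Big\{\varphi(y)-\frac{|x-y|^2}{2w}\Big\}.$$

**Lemma B.1.** *The loss $\ell_\Pi$ is $\mu$-Lipschitz and $\gamma$-smooth. Suppose that $a\in\Pi$, $|x-a|>3w$, and $|x-a'|>|x-a|+2w$ for all other $a'\in\Pi$. Then $\nabla\ell_\Pi(x)=\mu(x-a)/|x-a|$.*

*Proof.* The function $\ell_\Pi/\mu$ is a supremum of translates of $\varphi$ minus constants, so it is $1$-Lipschitz. Adding $|x|^2/(2w)$ gives a supremum of affine functions, which is convex. Moreover,
$$\frac{\ell_\Pi(x)}\mu-\frac{|x|^2}{2w}=\sup_y\Big\{\varphi(y)-\frac{|y|^2}{4w}-\frac{|2x-y|^2}{4w}\Big\}.$$
Here $\varphi(y)-|y|^2/(4w)$ is a minimum of concave functions. The expression in braces is therefore jointly concave, and its supremum over $y$ is concave. The smoothness criterion now applies.

Since $\varphi$ is $1$-Lipschitz, the supremum defining $\ell_\Pi(x)$ is attained in the ball $|y-x|\le w$. Under the stated conditions, $\varphi(y)=|y-a|$ on this ball, so $\ell_\Pi(x)=\mu(|x-a|+w/2)$. The conditions are open in $x$, so we may differentiate. ∎

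### B.2 Volume compression near one center

Fix $R\ge6w+5$, and set
$$R_k=\sqrt{R^2+kd/T},\qquad J=\frac{\mu(d-1)}T\sum_{k=1}^T\frac1{R_k+\mu+4}.$$
For $y\neq0$, let $\Psi(y)=y+(\mu/T)\,y/|y|$. Given an endpoint $x_T$ and the noise $\xi=(\xi_1,\dots,\xi_T)$, define backward
$$x_{t-1}=\Psi(x_t-\xi_t/\sqrt T),\qquad \rho_k=|x_{T-k}|.$$
Read forward, this sequence solves (1) with $g(x)=\mu x/|x|$.

Call $(x_T,\xi)$ *good* if the sequence is defined, $R/2\le\rho_0\le R$, and
$$3w<\rho_k\le R_k+\mu+4\qquad(1\le k\le T).$$
Let $\mathcal G$ be the set of pairs $(x_0,\xi)$ obtained from good pairs.

**Lemma B.2.** *With $B_R$ the ball of radius $R$,*
$$\int\mathbb P[(x_0,\xi)\in\mathcal G]\,dx_0\ge\tfrac38\,\mathrm{vol}(B_R)\,e^J.$$

*Proof.* Fix $x_T$ with $R/2\le|x_T|\le R$. Condition on the first $k-1$ backward steps. By Jensen's inequality, the mean of $\rho_k-\mu/T$ lies between $\rho_{k-1}$ and $\sqrt{\rho_{k-1}^2+d/T}$. By the Gaussian Poincaré inequality, its variance is at most $1/T$.

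Let $(M_k)$ be the martingale with $M_0=0$ whose increments are the deviations from these conditional means. Then $\mathbb EM_T^2\le1$. By Kolmogorov's inequality, $\max_k|M_k|\le2$ with probability at least $3/4$.

On this event, $\rho_k\ge\rho_0+M_k\ge R/2-2>3w$. For the upper bound, put $e_k=\rho_k-R_k$, so that $e_0\le0$. The map $\rho\mapsto\sqrt{\rho^2+d/T}$ is increasing and $1$-Lipschitz, and sends $R_{k-1}$ to $R_k$. Thus
$$e_k\le(e_{k-1})_++\mu/T+M_k-M_{k-1}.$$
Summing from the last index $j<k$ with $e_j\le0$ gives $e_k\le\mu+4$. Hence $(x_T,\xi)$ is good with probability at least $3/4$.

For fixed $\xi$, the map $x_T\mapsto x_0$ is smooth and injective on its open domain. At a good pair, its Jacobian determinant is
$$\prod_{k=1}^T\Big(1-\frac{\mu}{T\rho_k}\Big)^{-(d-1)}\ge e^J.$$
The shell $R/2\le|x_T|\le R$ has at least half the volume of $B_R$. A change of variables and Fubini's theorem finish the proof. ∎

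### B.3 Proof of Theorem 3.1

**Averaging over the centers.** Put $c=\mu+4+2w$ and $R_*=R_T+c$. Let $\Pi$ be a Poisson process, independent of $(X_0,\xi)$, with intensity $\lambda=1/(2T\,\mathrm{vol}(B_{R_*}))$. Consider the pair $(0,\nabla\ell_\Pi)$ and the event $A=\bigcup_{a\in\Pi}(a+B_R)$. When $g=0$, the output is independent of $\Pi$, so
$$\mathbb E_\Pi P_0(A)\le\alpha:=\lambda\,\mathrm{vol}(B_R)=\frac{(R/R_*)^d}{2T}.$$

For $a\in\Pi$, let $E_a$ be the event that both of the following hold:

1. $(X_0-a,\xi)\in\mathcal G$, with associated sequence $x_0,\dots,x_T$.
2. No other point of $\Pi$ lies within distance $R_*$ of any of $a+x_0,\dots,a+x_{T-1}$.

On $E_a$, Lemma B.1 and induction show that the run with $g=\nabla\ell_\Pi$ satisfies $X_t=a+x_t$. In particular, $X_T\in A$. The events $E_a$ are disjoint, since on $E_a$ the point $a$ is the only center within distance $R_*$ of $X_0$.

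A Poisson process of intensity $\lambda$ misses $T$ given balls of radius $R_*$ with probability at least $1/2$. The Mecke equation, the substitution $x_0=X_0-a$, and Lemma B.2 therefore give
$$\mathbb E_\Pi P_1(A)\ge\frac\lambda2\int\mathbb P[(X_0-a,\xi)\in\mathcal G]\,da\ge\frac3{16}\,\alpha e^J.$$
If every pair $(0,\nabla\ell_\Pi)$ is $(\epsilon,\delta)$-DP, averaging yields $\frac3{16}\alpha e^J\le e^\epsilon\alpha+\delta$. Consequently,
$$\alpha\ge\delta\quad\Longrightarrow\quad\epsilon\ge J-\log(32/3)\ge J-3. \tag{5}$$

**Choice of the radius.** Let $z=z_\delta-c-\sqrt{2\log(2T)}$. If $z\le0$, the claimed lower bound is negative, because $\mathcal E(z_\delta)\le z_\delta$. Otherwise, put $r=r(z)$ and $R=\sqrt{rd}+6w+5$.

We check that $\alpha\ge\delta$, which is immediate when $\delta=0$. The ratio $R_*/R$ decreases with $R$, and $d/(r+1)\le d\log(1+1/r)=z^2$. Hence
$$2d\log\frac{R_*}R\le2d\log\frac{\sqrt{d(r+1)}+c}{\sqrt{dr}}\le z^2+2c\sqrt{\frac d{r+1}}\le(z+c)^2.$$
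Thus $2\log(1/\alpha)\le(z+c)^2+2\log(2T)\le z_\delta^2$, as required.

Finally, put $s_k=\sqrt{d(r+k/T)}$ and $c'=\mu+6w+9$. Then $R_k+\mu+4\le s_k+c'$ and $s_k^2\ge dk/T$, so
$$\frac J\mu\ge\frac1T\sum_{k=1}^T\Big(\frac d{s_k}-\frac{dc'}{s_k^2}-\frac1{s_k}\Big)\ge\mathcal E(z)-c'\log(eT)-2.$$
By Lemma 2.1, $\mathcal E(z)\ge\mathcal E(z_\delta)-c-\sqrt{2\log(2T)}$. The error terms sum to at most $(17+2\mu+8w)\log(eT)$, and (5) proves the theorem. ∎

### B.4 Proof of Corollary 3.2

In (a), Lemma 2.1 gives $\mathcal E(z_\delta)=(1-o(1))z_\delta$. Combine Theorem 3.1 with (2).

In (b), we may assume that $\mu'\le\mu$. Choose $\delta$ with $z_\delta=d^{1/3}$. Lemma 2.1 gives $\mathcal E(z_\delta)\ge z_\delta-z_\delta^3/(2d)=z_\delta-1/2$. Therefore
$$\mu z_\delta-O(1)\le\epsilon_\pi(\delta)\le\mu'z_\delta+\mu^2/2.$$
Dividing by $z_\delta$ proves the claim. ∎

## C Technical details of Section 4

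*Proof of Theorem 4.1.* The upper bound is (2). For the lower bound, fix $\zeta\in(0,1)$ and set
$$\lambda=\frac{z_\delta}{\sqrt{1+2\zeta\tau^2}},\qquad N=\big\lceil e^{(1-\zeta)\tau^2\lambda^2/2}\big\rceil.$$
Since $\log N=o(d)$, there are unit vectors $v_1,\dots,v_N$ with $\max_{i\ne j}|\langle v_i,v_j\rangle|=o(1)$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Define
$$\ell(x)=\mu\inf_y\Big\{\max_i\langle v_i,y\rangle+\frac{|x-y|^2}{2w}\Big\},\qquad w=\mu/\gamma.$$
This Moreau envelope is convex, $\mu$-Lipschitz, and $\gamma$-smooth. If $\langle v_i,x\rangle\ge\langle v_j,x\rangle+2w$ for all $j\ne i$, the minimizer is $x-wv_i$, and $\nabla\ell(x)=\mu v_i$.

Let $W_t$ and $X_t$ be the runs with $g=0$ and $g=\nabla\ell$, using the same initial point and noise. Then $|X_t-W_t|\le\mu$, and $W_t\sim\mathcal N(0,V_tI_d)$ with $V_t=\tau^2+t/T$. Let $E_i$ be the event
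$$\langle v_i,W_t\rangle\ge\langle v_j,W_t\rangle+2\mu+2w\qquad\text{for all }j\ne i\text{ and }0\le t\le T.$$
These events are disjoint, and $X_T=W_T-\mu v_i$ on $E_i$.

Condition on $\langle v_i,W_T\rangle=y$, where $|y-V_T\lambda|\le\mu$. Then $\langle v_j,W_t\rangle$ is Gaussian with mean $\langle v_i,v_j\rangle V_ty/V_T$ and variance at most $V_t$. This mean is $V_t\lambda+O(1)$ for $j=i$ and $o(\lambda)$ otherwise. Comparing each variable with the level $(1-\zeta/4)V_t\lambda$, we see that $E_i$ fails with conditional probability at most
$$\sum_{t=0}^T\Big(e^{-(\zeta/4-o(1))^2V_t\lambda^2/2}+Ne^{-(1-\zeta/4-o(1))^2V_t\lambda^2/2}\Big)\le e^{-c\lambda^2}$$
for some $c>0$ and all large $\lambda$. The last step uses $V_t\ge\tau^2$ and $(1-\zeta/4)^2>1-\zeta$.

Take $A=\{x:\max_i\langle v_i,x\rangle\ge V_T\lambda\}$, and let $q(s)=\mathbb P[\mathcal N(0,V_T)\ge V_T\lambda+s]$. Disjointness gives
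$$P_0(A)\ge N(1-e^{-c\lambda^2})\big(q(0)-q(\mu)\big).$$
Now suppose that $\langle v_i,X_T\rangle\ge V_T\lambda$. Then either $\langle v_i,W_T\rangle\ge V_T\lambda+\mu$, or this variable lies within $\mu$ of $V_T\lambda$ and $E_i$ fails. Thus
$$P_1(A)\le N\big(q(\mu)+e^{-c\lambda^2}q(-\mu)\big).$$

Gaussian tail estimates give $q(\pm\mu)=q(0)e^{\mp\mu\lambda+O(1)}$. They also give $Nq(0)=e^{-(1+\zeta\tau^2+o(1))\lambda^2/2}$, whereas $\delta=e^{-(1+2\zeta\tau^2)\lambda^2/2}=o(Nq(0))$. It follows that
$$\epsilon^{\mathrm{cvx}}_\pi(\delta)\ge\log\frac{P_0(A)-\delta}{P_1(A)}\ge\mu\lambda-O(1).$$
Since $\zeta$ is arbitrary, the theorem follows. ∎

## D Technical details of Section 5

### D.1 Interpolation and conditioning

We may assume that $g_0$ and $g_1$ are continuously differentiable. Indeed, mollification preserves admissibility and approximates both maps uniformly. Changing $g$ uniformly by at most $a$ changes the law of the path by at most $a^2/2$ in KL divergence. The output laws therefore converge in total variation.

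Let $g_s=(1-s)g_0+sg_1$ for $s\in[0,1]$. Fix a Borel set $A$, and let $p(s)$ be the probability of $X_T\in A$ when $g=g_s$. All output laws are equivalent to Lebesgue measure, so we may assume that $0<p(s)<1$ for all $s$. Put $z(s)=\sqrt{2\log(1/p(s))}$.

Fix $s$, and write $z=z(s)$ and $\Phi(x)=x-g_s(x)/T$. Let $\nu$ be the law of $(X_0,\xi)$ conditioned on $X_T\in A$. Expectations and norms below are under $\nu$ unless stated otherwise. With $\mathcal F_t=\sigma(X_0,\xi_1,\dots,\xi_t)$, define
$$u_t=\mathbb E[\xi_t\mid\mathcal F_{t-1}],\qquad U=\sum_{t=1}^T\|u_t\|,\qquad S_t=\sum_{j=t}^T\xi_j,\qquad k_t=T-t+1.$$

The derivative in $s$ of the log-density of the path is $T^{-1/2}\sum_t\langle\xi_t,(g_0-g_1)(X_{t-1})\rangle$. Since $g_0-g_1$ is bounded, we may differentiate under the integral. This gives
$$|(\log p)'(s)|\le\mu U/\sqrt T. \tag{6}$$

Let $H_t=\mathbb E\,\mathrm{KL}(\mathrm{Law}(\xi_t\mid\mathcal F_{t-1})\,\|\,\mathcal N(0,I_d))$. The KL divergence of $\nu$ from the unconditioned law is $z^2/2$, so the chain rule gives $\sum_tH_t\le z^2/2$. By Lemma A.1 and Cauchy–Schwarz,
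$$U\le\sqrt T\,z. \tag{7}$$
Equations (6) and (7) show that $s\mapsto z(s)$ is $\mu$-Lipschitz. The next three lemmas improve (7).

### D.2 Second moments of the conditioned noise

This is the only step that uses the initialization.

**Lemma D.1.** *Under the assumptions of Theorem 5.1, suppose that $z\le z_\delta+\mu$, and let $m=(1+\sqrt{5\gamma+7h})^2$. Then $\|\xi_t\|^2\le md$ and $\|S_t\|^2\le mdk_t$ for all $t$.*

*Proof.* Let $K\le z^2/2$ be the KL divergence of the law of $\xi$ from the standard Gaussian on $\mathbb R^{dT}$, and put $\kappa=\sqrt{2K/d}$. Data processing and Lemma A.1 give
$$\|\xi_t\|\le(1+\kappa)\sqrt d,\qquad\|S_t\|\le(1+\kappa)\sqrt{dk_t}. \tag{8}$$
It suffices to show that $\kappa^2\le5\gamma+7h$.

Since $\gamma/T\le1/2$, the map $X_0\mapsto X_T$ is a diffeomorphism for each $\xi$. Denote its inverse by $\chi(\cdot,\xi)$, and the Jacobian determinant of the inverse by $j(\cdot,\xi)$. This determinant lies between $(1+\gamma/T)^{-dT}$ and $(1-\gamma/T)^{-dT}$. Any two values of $\log j$ therefore differ by at most $(2\log3)\gamma d\le2.2\gamma d$.

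Write $\pi\propto e^{-V}$. Given $X_T=y$, the density of $\xi$ relative to the standard Gaussian is proportional to $e^{-V(\chi(y,\xi))}j(y,\xi)$. Conditioning on $X_T\in A$ does not change this conditional law.

Let $\xi'$ be an independent standard Gaussian vector in $\mathbb R^{dT}$, and put $X_0'=\chi(X_T,\xi')$. By convexity, $K$ is at most the average KL divergence of the conditional laws. Applying Jensen's inequality to their normalizing constants gives
$$K\le2.2\gamma d+\mathbb E[V(X_0')-V(X_0)]. \tag{9}$$

Let $X_t'$ be the run from $X_0'$ with noise $\xi'$, and put $D_t=X_t-X_t'$. Since $D_T=0$, equations (1) and (8) give
$$\|D_{t-1}\|\le(2+\kappa)\sqrt d+\frac\gamma T\sum_{i=t}^T\|D_{i-1}\|.$$
Backward induction yields
$$\|D_0\|\le(1-\gamma/T)^{-T}(2+\kappa)\sqrt d\le4^\gamma(2+\kappa)\sqrt d.$$

For the Laplace initialization, the last term of (9) is at most $\sqrt d\,\|D_0\|/\tau$. For the Gaussian initialization, it is at most $\|X_0\|\|D_0\|/\tau^2+\|D_0\|^2/(2\tau^2)$, and Lemma A.1 gives $\|X_0\|\le\tau(\sqrt d+z)$. In both cases,
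$$\kappa^2\le4.4\gamma+2h(2+\kappa)+h^2(2+\kappa)^2.$$
Use $2\kappa\le1+\kappa^2$, $(2+\kappa)^2\le8+2\kappa^2$, and $h\le1/10$. The result is $0.88\kappa^2\le4.4\gamma+5.8h$, which proves the claim. ∎

### D.3 The drift is nearly a martingale

**Lemma D.2.** *For $t\le j$, we have $\|u_t\|\le e^\gamma\|u_j\|$. Moreover,*
$$c_t:=\Big(\|u_t\|-\frac\gamma T\sum_{i>t}\|u_i\|\Big)_+\le\frac{\|\mathbb E[S_t\mid\mathcal F_{t-1}]\|}{k_t}.$$

*Proof.* Let $f_t(x)$ be the unconditioned probability of $X_T\in A$ given $X_t=x$. Let $F_t$ be the convolution of $f_t$ with $\mathcal N(0,I_d/T)$. Then $f_{t-1}=F_t\circ\Phi$ is positive and continuously differentiable, with bounded gradient.

Under $\nu$, the conditional density of $\xi_t$ relative to the Gaussian is $f_t(X_t)/f_{t-1}(X_{t-1})$. Hence
$$u_t=\frac{\nabla F_t(\Phi(X_{t-1}))}{\sqrt T\,f_{t-1}(X_{t-1})}.$$
For $t<T$, move the gradient inside the convolution and use $\nabla f_t=(D\Phi)^\top(\nabla F_{t+1}\circ\Phi)$. This gives
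$$u_t=\mathbb E\big[D\Phi(X_t)^\top u_{t+1}\mid\mathcal F_{t-1}\big].$$
The operator norm of $D\Phi-I$ is at most $\gamma/T$, which proves the first claim. Telescoping also gives
$$\|u_t-\mathbb E[u_j\mid\mathcal F_{t-1}]\|\le\frac\gamma T\sum_{i>t}\|u_i\|\qquad(j\ge t).$$
Average over $j=t,\dots,T$, and use $\mathbb E[u_j\mid\mathcal F_{t-1}]=\mathbb E[\xi_j\mid\mathcal F_{t-1}]$. ∎

### D.4 Allocating entropy among the iterations

**Lemma D.3.** *Under the assumptions of Lemma D.1, we have $c_t\le\sqrt{md/k_t}$ and $\sum_tc_t\le\sqrt{mT}\,\mathcal E(z)$.*

*Proof.* Put $b_t=c_t^2/(md)$ and $q=e^{-z^2/d}$. Apply Lemma A.1 to $\xi_t$. Since $c_t\le\|u_t\|$, Lemma D.1 gives $b_t\le1-e^{-2H_t/d}$. Therefore
$$N_t:=\prod_{j\le t}(1-b_j)\ge\exp\Big(-\frac2d\sum_{j\le t}H_j\Big),\qquad N_0=1.$$

Next, apply Lemma A.1 to $S_t/\sqrt{k_t}$ given $\mathcal F_{t-1}$. By data processing and the chain rule, its average conditional KL divergence is at most
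$$\sum_{j\ge t}H_j\le\frac{z^2}2-\sum_{j<t}H_j.$$
Together with Lemmas D.1 and D.2, this gives
$$k_tb_t\le1-q/N_{t-1}.$$
The first claim follows. We also obtain $N_t-q\ge(1-1/k_t)(N_{t-1}-q)$, and hence
$$N_t\ge N_t^*:=q+(1-q)\frac{T-t}T.$$

Let $y_t=\log(N_{t-1}/N_t)$ and $y_t^*=\log(N^*_{t-1}/N^*_t)$. Every partial sum $\sum_{j\le t}(y_j-y_j^*)$ is nonpositive. The function $\omega(y)=\sqrt{1-e^{-y}}$ is increasing and concave, and
$$\omega(y_t)=\sqrt{b_t},\qquad\omega(y_t^*)=\big(Tr(z)+k_t\big)^{-1/2}.$$
Since $y_t^*$ increases with $t$, the weights $\omega'(y_t^*)$ are positive and decreasing. Concavity and summation by parts give
$$\sum_t\big(\omega(y_t)-\omega(y_t^*)\big)\le\sum_t\omega'(y_t^*)(y_t-y_t^*)\le0.$$
Thus $\sum_tc_t\le\sqrt{md}\,\sum_{k=1}^T(Tr(z)+k)^{-1/2}=\sqrt{mT}\,\mathcal E(z)$. ∎

### D.5 Proof of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* By symmetry, it suffices to bound $p(1)$ in terms of $p(0)$, and we may assume that $p(1)>\delta$. Since $z(\cdot)$ is $\mu$-Lipschitz, $z(s)\le z_\delta+\mu$ for every $s$. Lemmas D.1–D.3 therefore apply along the whole interpolation. We claim that
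$$U\le\Lambda\sqrt T\,\mathcal E(z). \tag{10}$$

If $\gamma\le1/2$, the definition of $c_t$ gives $U\le\sum_tc_t+\gamma U$, and (10) follows from Lemma D.3.

If $\gamma>1/2$, let $k=\lfloor T/(2\gamma)\rfloor\ge T/(4\gamma)$, and let $U'$ be the sum of $\|u_t\|$ over the last $k$ indices. Lemma D.3 gives
$$U'\le\sum_{i=1}^k\sqrt{md/i}+\frac{\gamma k}TU',$$
so $U'\le4\sqrt{mdk}$. By Lemma D.2, each earlier $\|u_t\|$ is at most $e^\gamma U'/k$. Hence
$$U\le Te^\gamma U'/k\le8e^\gamma\sqrt{\gamma mdT}.$$
Combining this with (7) and $\min\{z,\sqrt d\}\le\sqrt2\,\mathcal E(z)$ proves (10).

Integrating (6) over $s\in[0,1]$ now gives $p(1)\le e^{\Lambda\mu\mathcal E(z_\delta+\mu)}p(0)$. ∎

*Proof of Corollary 5.2.* By Lemma 2.1, $\mathcal E(z_\delta)=\Theta(\sqrt M)$ and $\mathcal E(z_\delta+\mu)\le\mathcal E(z_\delta)+\mu$. In both parts, the additive error in Theorem 3.1 is $o(\sqrt M)$, which gives the lower bounds. For the upper bounds, apply Theorem 5.1 to the Laplace initialization and let $\tau\to\infty$. The factor $\Lambda$ is bounded in (a) and tends to $1$ in (b). ∎
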